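\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Norm}{\mathcal{N}}

\begin{document}
\title{Log-Concave Defense Loss and a Count of Cutoff Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden defender can create multiple equilibria in a currency-attack global game. Lukyanov and Yosifov proved by interval arithmetic that their game has exactly three symmetric monotone-cutoff equilibria at one parameter vector and, with the prior fixed, at all nearby vectors. We prove the same theorem by an argument that can be checked by hand. The success probability removed by optimal defense is jointly log-concave in the traders' cutoff and the two collapse thresholds, provided these are treated as free variables. Three closed-form lower bounds on this probability then determine the direction in which the cutoff residual crosses zero at every active-defense root. Existence, the exact count, and local persistence all follow. The numerical input is twelve univariate normal probabilities and a few elementary function values.
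\end{abstract}

\section{Introduction}

Private information yields a unique equilibrium in the currency-attack game of \citet{MorrisShin1998}. \citet{LY2026} add a large investor who can secretly defend the peg at a cost. Their main result, Proposition~3 of their paper, gives a parameter vector with exactly three symmetric monotone-cutoff equilibria, two with defense and one without. The count survives small changes in the five parameters other than the prior. Their proof is computer-assisted: it covers the candidate cutoffs by two tails and 804 cells, and encloses a bivariate normal probability or its derivative on most of them. We replace that computation with a concavity argument.

The equilibrium condition has the form
\[
 F=R-L=0,
\]
where \(R\) is the marginal trader's payoff without defense and \(L\) is the success probability that defense removes. The difficulty lies in \(L\). It depends on two implicitly defined collapse thresholds and on the defender's implicitly defined response to them.

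We first let the thresholds and the cutoff vary independently. The loss then becomes a log-concave function on \(\R^3\), with the defender's optimization included. The actual candidates form a curve in this space. At any active root, we follow the tangent line of the curve to a point where the loss is known to be large. Concavity along the line bounds the slope of \(L\) at the root, and the bound determines the sign of \(F'\). Two consecutive roots cannot be crossed in the same direction, and this gives the count. The derivative of \(L\) is never computed.

It remains to know that roots are equilibria. Lukyanov and Yosifov certify conditions under which a trader's success probability decreases everywhere in her signal. It is enough that this probability crosses the attack cost once, and a single inequality on the primitives guarantees that.

The model, the decomposition \(F=R-L\), and the idea of obtaining two roots from an overshoot of \(L\) above \(R\) are due to \citet{LY2026}. Theirs is the only earlier proof of the count that we know. We rederive what we need and assume none of their results. \citet{CorsettiEtAl2004} study the related game in which the large player attacks. Our main tool is the theorem of \citet{Prekopa1973} on marginals of log-concave functions. Its use to control the shape of an integrated choice probability has a well-known precedent in \citet{CaplinNalebuff1991}; see also \citet{BagnoliBergstrom2005}.

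\section{Model}

The fundamental is \(\theta\sim\Norm(0,1/\tau)\). Each trader \(i\in[0,1]\) sees \(x_i=\theta+\varepsilon_i\), and the defender sees \(y=\theta+\eta\). The noises are independent centered normals with precisions \(\beta\) and \(\alpha\), respectively. All players move simultaneously. If a mass \(M\) of traders attacks, the peg falls when \(\theta\le M\) without defense and when \(\theta\le M-\lambda\) with defense. An attacker pays \(c_S\) and receives \(1\) if the peg falls; abstaining yields \(0\). The defender receives \(1\) if the peg survives and pays \(c_L\) if he defends. Here \(\lambda,c_L,c_S\in(0,1)\).

A symmetric monotone-cutoff equilibrium is a Bayesian equilibrium in which every trader attacks iff \(x_i\le x\), for a common cutoff \(x\). As in \citet{LY2026}, strategies that agree almost surely are identified, and aggregation is exact, so \(M=\Phi(\sqrt\beta(x-\theta))\). An attack always succeeds for \(\theta\le-\lambda\) and always fails for \(\theta>1\). Traders with extreme signals therefore have dominant actions, and an equilibrium cutoff is finite.

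Put \(A=\alpha+\tau\) and \(B=\beta+\tau\), and let \(f_P(u)=\sqrt P\,\phi(\sqrt P\,u)\) be the centered normal density with precision \(P\). The defender's posterior is \(\Norm(\alpha y/A,1/A)\), and trader \(i\)'s is \(\Norm(\beta x_i/B,1/B)\). The count concerns
\begin{equation}\label{eq:par}
 \tau=0.001,\qquad (\alpha,\beta,\lambda,c_L,c_S)=(20,\,8,\,0.8,\,0.71,\,0.919).
\end{equation}

\section{The cutoff equation and global incentives}

Write \(k=1/\sqrt\beta\), \(n=\sqrt{A/\beta}\), and
\[
 W(h,d)=\Phi(d+h)-\Phi(d-h).
\]
For \(h>0\), this function is strictly increasing in \(h\), even in \(d\), and strictly decreasing in \(|d|\).

Fix a cutoff \(x\). The peg falls for \(\theta\le a=x+ks\) with defense and for \(\theta\le b=x+kt\) without it, where \(a=\Phi(-s)-\lambda\) and \(b=\Phi(-t)\). Equivalently,
\begin{equation}\label{eq:st}
 \Phi(s)+ks=1-\lambda-x,\qquad \Phi(t)+kt=1-x.
\end{equation}
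Thus \(s<t\) are smooth decreasing functions of \(x\), each with range \(\R\), and \(-\lambda<a<b<1\). Set \(h=(t-s)/2\), \(d=(t+s)/2\), and \(\mu=(a+b)/2\). Then
\begin{equation}\label{eq:lin}
 a=\mu-kh,\qquad b=\mu+kh,\qquad x=\mu-kd,
\end{equation}
and subtracting the equations in \eqref{eq:st} gives
\begin{equation}\label{eq:curve}
 W(h,d)+2kh=\lambda .
\end{equation}
In particular, \(b-a=2kh<\lambda\).

Defense matters only when \(a<\theta\le b\). The defender therefore acts on the band of signals satisfying
\begin{equation}\label{eq:band}
 \Pr(a<\theta\le b\mid y)=W\bigl(nh,\sqrt A\,(\alpha y/A-\mu)\bigr)>c_L .
\end{equation}
He is indifferent at no more than two signals, so this best response is almost surely unique. The band is empty if \(W(nh,0)\le c_L\). Otherwise it is a bounded interval centered at \(\gamma=A\mu/\alpha\), and we call defense \emph{active}. The width of the band is continuous in \(h\) and the parameters. By the implicit function theorem, it is smooth where it is positive.

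The payoff from attacking at the signal \(x\) is \(F=R-L\), where
\begin{equation}\label{eq:R}
 R=\Phi(\zeta)-c_S,\qquad
 \zeta=\sqrt B\Bigl(b-\frac{\beta x}{B}\Bigr)=\frac{\sqrt\beta\,t+\tau\Phi(-t)}{\sqrt B},
\end{equation}
and
\begin{equation}\label{eq:L}
 L=\iint \ind{a<\theta\le b}\,\ind{y\text{ in the band}}\,
 f_B\Bigl(\theta-\frac{\beta x}{B}\Bigr)f_\alpha(y-\theta)\,d\theta\,dy .
\end{equation}
The residual \(F\) is jointly continuous in \(x\) and the parameters, and it is smooth wherever \(W(nh,0)\ne c_L\). The dominance regions give
\begin{equation}\label{eq:tails}
 \Phi\bigl(\sqrt B(-\lambda-\beta x/B)\bigr)\le F+c_S\le\Phi\bigl(\sqrt B(1-\beta x/B)\bigr).
\end{equation}

\begin{lemma}\label{lem:inc}
Suppose that
\begin{equation}\label{eq:inc}
 \Phi\bigl(\sqrt B\,(\lambda/2+\tau/\alpha)\bigr)<c_S .
\end{equation}
Then \(x\) is an equilibrium cutoff if and only if \(F(x)=0\).
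\end{lemma}

\begin{proof}
Necessity follows from continuity of payoffs in the signal. For sufficiency, fix the strategies associated with \(x\) and put \(\psi(\theta)=\ind{a<\theta<b}\Pr(\text{defense}\mid\theta)\). A trader with posterior mean \(m\) succeeds with probability
\[
 S(m)=\Phi\bigl(\sqrt B(b-m)\bigr)-\int\psi(\theta)f_B(\theta-m)\,d\theta .
\]
Let \(\bar m=\min\{\mu,\gamma\}\). Since \(|\mu|<1\), we have \(b-\bar m<\lambda/2+\tau/\alpha\). Hence \(S(m)<c_S\) for \(m\ge\bar m\).

The two factors of \(\psi\) are nonincreasing in \(|\theta-\mu|\) and \(|\theta-\gamma|\), respectively. For \(m\le\bar m\) and \(u>0\), it follows that \(\psi(m+u)\ge\psi(m-u)\). Therefore
\[
 S'(m)=-f_B(b-m)-B\int_0^\infty u f_B(u)\,[\psi(m+u)-\psi(m-u)]\,du<0
\]
for \(m\le\bar m\). If \(S(\beta x/B)=c_S\), attacking is thus strictly optimal at all signals below \(x\), and abstaining is strictly optimal at all signals above \(x\).
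\end{proof}

At \eqref{eq:par}, the left side of \eqref{eq:inc} is less than \(\Phi(1.15)<0.88\), so the condition holds there and nearby.

\section{The log-concave defense loss}

Now drop the constraints \eqref{eq:st}. For arbitrary \((h,d,\mu)\in\R^3\), define \(a,b,x\) by \eqref{eq:lin}, and let the band be \(\{y:\Pr(a<\theta\le b\mid y)>c_L\}\). Denote the integral \eqref{eq:L} by \(\Lambda(h,d,\mu)\). It is smooth wherever it is positive.

A function \(G\ge0\) is log-concave if \(G((1-u)p+uq)\ge G(p)^{1-u}G(q)^u\) for all \(p,q\) and \(0<u<1\). Indicators of convex sets, normal densities of affine expressions, and products of these are log-concave. We use the following result \citep[Theorem~6]{Prekopa1973}: \emph{if \(G\) is log-concave on \(\R^i\times\R^j\), then \(p\mapsto\int_{\R^j}G(p,q)\,dq\) is log-concave on \(\R^i\).}

\begin{lemma}\label{lem:lc}
The function \(\Lambda\) is log-concave on \(\R^3\).
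\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, the pivotal probability
\[
 \int\ind{\mu-kh<\theta\le\mu+kh}\,f_A(\theta-\alpha y/A)\,d\theta
\]
is log-concave in \((h,\mu,y)\). The set on which it exceeds \(c_L\) is therefore convex. Each of the four factors in \eqref{eq:L} is then log-concave in \((h,d,\mu,\theta,y)\). Apply the theorem again.
\end{proof}

The only quantitative information we need about the loss is the following.

\begin{lemma}\label{lem:low}
At \eqref{eq:par}, for \(|\mu|\le1\),
\begin{align}
 \Lambda(h,d,\mu)&>0.058 &&\text{if } h\ge0.7\text{ and }0\le d\le1.12,\label{eq:low1}\\
 \Lambda(h,d,\mu)&>0.076 &&\text{if } h\ge0.8\text{ and }0\le d\le1.56,\label{eq:low2}\\
 \Lambda(h,d,\mu)&>0.082 &&\text{if } h\ge0.8\text{ and }0\le d\le1.50.\label{eq:low3}
\end{align}
\end{lemma}

\begin{proof}
Let \(h\ge h_*>0\) and \(0\le d\le d_*\), and suppose that \(w\in(0,1]\) satisfies \(W(nh_*,w)>c_L\). Put \(z=\alpha y/A\). By \eqref{eq:band}, both indicators in \eqref{eq:L} equal one on the rectangle
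\[
 |\theta-\mu|<kh_*,\qquad \sqrt A\,|z-\mu|<w .
\]
Expanding the squares shows that the density of \((\theta,z)\) in \eqref{eq:L} is
\[
 \sqrt{\frac{AB}{\alpha\beta}}\,
 \exp\Bigl(\frac{\tau\beta x^2}{2B}-\frac{\tau Az^2}{2\alpha}\Bigr)\,
 f_\beta(\theta-x)\,f_A(z-\theta).
\]
On the rectangle \(|z|<1.25\), so the factor in front of \(f_\beta f_A\) exceeds \(0.999\). Substituting \(\theta=\mu+kv\) and \(z=\mu+\omega/\sqrt A\) gives
\[
 \Lambda\ge0.999\int_{-h_*}^{h_*}\phi(v+d)\int_{-w}^{w}\phi(\omega-nv)\,d\omega\,dv .
\]
The inner integral equals \(e^{-n^2v^2/2}\int_{-w}^w\phi(\omega)\cosh(nv\omega)\,d\omega\), which is at least \(e^{-n^2v^2/2}W(w,0)\). This is the classical bound for a shifted symmetric set; see \citet{Pinelis2022} for bounds of this kind. Put \(\nu=\sqrt{1+n^2}\) and complete the square in \(v\). The result is decreasing in \(d\ge0\), so
\begin{equation}\label{eq:closed}
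 \Lambda\ge\frac{0.999}{\nu}\;W(w,0)\;W(\nu h_*,d_*/\nu)\;e^{-n^2d_*^2/(2\nu^2)} .
\end{equation}
Here \(0.999/\nu>0.533\). Table~\ref{tab:low} checks the condition on \(w\) and evaluates the other factors.
\end{proof}

\begin{table}[ht]
\centering
\caption{The bound \eqref{eq:closed}; computed entries are rounded down}
\label{tab:low}
\small
\begin{tabular}{cccccccc}
\toprule
\(h_*\) & \(d_*\) & \(w\) & \(W(nh_*,w)\) & \(W(w,0)\) & \(W(\nu h_*,d_*/\nu)\) & \(e^{-n^2d_*^2/(2\nu^2)}\) & bound\\
\midrule
0.7 & 1.12 & 0.30 & 0.7103 & 0.235 & 0.733 & 0.638 & 0.058\\
0.8 & 1.56 & 0.62 & 0.7107 & 0.464 & 0.736 & 0.419 & 0.076\\
0.8 & 1.50 & 0.62 & 0.7107 & 0.464 & 0.745 & 0.447 & 0.082\\
\bottomrule
\end{tabular}
\end{table}

\section{The local exact count}

Fix the parameters at \eqref{eq:par} and restore the constraints \eqref{eq:st}. Then \(h<\bar h:=\lambda/(2k)<1.14\). By \eqref{eq:R}, \(0<d\zeta/dt<1\), so \(dR/dx<0\). If \(d\le0\), then \(t\le h<1.14\), and consequently
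\begin{equation}\label{eq:neg}
 F\le R<\Phi(1.15)-c_S<0 .
\end{equation}
All roots therefore lie on the half-line of cutoffs where \(d>0\).

On this half-line \(\phi(s)>\phi(t)\), so \eqref{eq:st} gives \(dh/dx<0\). Moreover, \(h\uparrow\bar h\) as \(x\to-\infty\). We use \(h\) as the coordinate there, and primes on \(s,t,d,\mu,r,R,L,F\) denote derivatives in \(h\). Here
\[
 r=\Phi(t)-c_S=1-c_S-b
\]
is a close approximation to \(R\). Since \(s=d-h\) and \(t=d+h\), differentiating \eqref{eq:curve} gives
\begin{equation}\label{eq:der}
 d'=\frac{\phi(s)+\phi(t)+2k}{\phi(s)-\phi(t)}>1,\qquad
 r'=\phi(t)(1+d')=\frac{2(\phi(s)+k)}{e^{2hd}-1}.
\end{equation}
Thus \(s,t,d,r\), and \(R\) all increase with \(h\).

We need only two points of this curve. The left side of \eqref{eq:curve} decreases in \(d>0\), so evaluating it at two values of \(d\) brackets \(d(h)\). Table~\ref{tab:curve} does this for \(h=2/3\) and \(h=0.8\). Its remaining rows follow from the brackets and \eqref{eq:der}.

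\begin{table}[ht]
\centering
\caption{Two points on the curve of candidates}
\label{tab:curve}
\small
\begin{tabular}{lcc}
\toprule
 & \(h=2/3\) & \(h=0.8\)\\
\midrule
bracket for \(d\) & \((0.974,\ 0.976)\) & \((1.48,\ 1.49)\)\\
\(W(h,d)+2kh\) at its ends & \(0.8003,\ \ 0.7997\) & \(0.8026,\ \ 0.7998\)\\
\(\phi(s)\) & \((0.3802,\ 0.3806)\) & \((0.3144,\ 0.3166)\)\\
\(\phi(t)\) & \((0.1034,\ 0.1039)\) & \((0.0289,\ 0.0297)\)\\
\(d'\) & \((4.29,\ 4.32)\) & \((3.65,\ 3.71)\)\\
\(r\) & \((0.0305,\ 0.0308)\) & \((0.0696,\ 0.0700)\)\\
\(r'\) & \(<0.553\) & \(>0.134\)\\
\(r'/r\) & \(<18.2\) & \(>1.9\)\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:curve}
At \eqref{eq:par}, the following hold.
\begin{enumerate}
\item[(i)] On \([2/3,\bar h)\), \(r\) is positive, \(\log r\) is concave, \(|\mu|<1/2\), and \(|\mu'|<1\).
\item[(ii)] On \([2/3,0.8]\), \(d'<4.32\). On \([0.8,\bar h)\), \(d\) is convex.
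\item[(iii)] On \([2/3,0.8]\), \(0<R\le r\) and \(R'/R\le1.01\,r'/r\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For \(h\ge2/3\), Table~\ref{tab:curve} gives \(r>0\) and \(0<s<t\). The last expression in \eqref{eq:der} is then decreasing, so \(r\), and hence \(\log r\), is concave. Also \(\mu=\Phi(-t)-kh\in(-0.4,0.5)\) and \(|\mu'|=r'+k<0.553+0.354\).

(ii) By \eqref{eq:st}, \((\phi(s)+k)s'\) and \((\phi(t)+k)t'\) have a common value \(c>0\). Differentiating this equality, with \(s''=t''=d''\), gives
\[
 (\phi(s)-\phi(t))\,d''=c^2\,[g(s)-g(t)],\qquad g(u)=\frac{u\phi(u)}{(\phi(u)+k)^2}.
\]
For \(u>0\), the derivative of \(g\) has the sign of \(u^{-2}-1+2\phi(u)/(\phi(u)+k)\), which decreases strictly from \(+\infty\) to \(-1\). So \(g\) rises to a single mode \(u_*\) and then falls. As \(h\) grows, \(g(s)-g(t)\) is negative while \(t\le u_*\), increasing while \(s<u_*<t\), and positive once \(s\ge u_*\). Hence \(d''\) changes sign at most once on \([2/3,\bar h)\), and only from negative to positive. At \(h=0.8\), Table~\ref{tab:curve} gives \(g(s)>0.47>g(t)\), so \(d''>0\) from there on. On \([2/3,0.8]\), the maximum of \(d'\) is attained at an endpoint, where the table applies.

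(iii) Here \(1.6<t<2.3\), so
\[
 t-\zeta=\bigl(1-\sqrt{\beta/B}\bigr)t-\tau\Phi(-t)/\sqrt B
\]
lies in \((0,0.0002)\). Indeed, the first term is between \(0.00009\) and \(0.00015\), and the subtracted term is below \(0.00003\). Since \(r>0.03\) and \(\phi<0.4\), we get \(0.997r<R<r\). Finally, \(R'/r'<\phi(\zeta)/\phi(t)\le e^{t(t-\zeta)}<1.001\).
\end{proof}

\begin{proposition}[{\citealp[Proposition~3]{LY2026}}]\label{prop:main}
At \eqref{eq:par}, there are exactly three symmetric monotone-cutoff equilibria, up to null sets of signals. In two of them the defender acts on a nonempty bounded interval of signals, and in the third he never acts. With the prior fixed, the same is true for all \((\alpha,\beta,\lambda,c_L,c_S)\) in an open neighborhood of the vector in \eqref{eq:par}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:inc}, we must count the roots of \(F\), and by \eqref{eq:neg} they all have \(d>0\).

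\emph{One inactive root with \(h\le2/3\).} Since \(W(2n/3,0)<0.709<c_L\), defense is inactive here and \(F=R\). This function has \(R'>0\). It is negative at \(d=0\) and positive at \(h=2/3\), so it has exactly one root.

\emph{No root with \(0.7\le h\le0.8\).} Write \(h=0.7+0.1u\) with \(0\le u\le1\). By Lemma~\ref{lem:curve}(ii),
\[
 0<d(h)\le0.976+4.32\,(h-2/3)\le(1-u)\,1.12+u\,1.56 .
\]
Thus \((h,d(h),\mu(h))\) is a convex combination, with weights \(1-u\) and \(u\), of a point covered by \eqref{eq:low1} and a point covered by \eqref{eq:low2}. Lemma~\ref{lem:lc} gives \(L>0.058^{1-u}\,0.076^{u}\). The tangent to \(\log r\) at \(0.8\) gives
\[
 R\le r\le0.07\,e^{-0.19(1-u)}\le0.058^{1-u}\,0.07^{u},
\]
because \(0.07e^{-0.19}<0.058\). Hence \(F<0\) on \([0.7,0.8]\).

\emph{The tangent inequality.} Every remaining root has \(h>2/3\). At such a root \(L=R>0\), so defense is active and \(\Lambda\) is smooth. For \(\tilde h\in[2/3,\bar h)\), put
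\[
 \tilde d=d(h)+(\tilde h-h)\,d'(h),\qquad \tilde\mu=\mu(h)+(\tilde h-h)\,\mu'(h).
\]
Since \(|\tilde h-h|<1/2\), Lemma~\ref{lem:curve}(i) gives \(|\tilde\mu|<1\). The concave function \(\log\Lambda\) lies below its tangent plane at \((h,d(h),\mu(h))\). By the chain rule and \(L(h)=R(h)\), this yields
\begin{equation}\label{eq:tan}
 \log\Lambda(\tilde h,\tilde d,\tilde\mu)\le\log R(h)+(\tilde h-h)\,\frac{L'(h)}{R(h)} .
\end{equation}

\emph{Every root in \((2/3,0.7)\) has \(F'<0\).} Take \(\tilde h=0.7\). Lemma~\ref{lem:curve}(ii) gives \(0<\tilde d\le0.976+4.32/30=1.12\). By \eqref{eq:low1}, the left side of \eqref{eq:tan} exceeds \(\log0.058\). On the other hand, Lemma~\ref{lem:curve}(i) and (iii) give
\begin{align*}
 \log R+(0.7-h)\frac{R'}{R}
 &\le\log0.0308+18.2\,(h-2/3)+1.01\cdot18.2\,(0.7-h)\\
 &<\log0.0308+0.62<\log0.058 .
\end{align*}
Comparing with \eqref{eq:tan}, we obtain \(L'>R'\).

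\emph{Every root in \((0.8,\bar h)\) has \(F'>0\).} By convexity, the tangent to \(d\) at \(h\) has height at most \(d(0.8)\) at \(0.8\), and it has height \(d(h)>d(0.8)\) at \(h\). We can therefore choose \(\tilde h\in[0.8,h)\) with \(\tilde d=d(0.8)\in(0,1.5)\). By \eqref{eq:low3},
\[
 \Lambda(\tilde h,\tilde d,\tilde\mu)>0.082>1-c_S>R(h).
\]
Since \(\tilde h<h\), inequality \eqref{eq:tan} forces \(L'<0<R'\).

\emph{The count.} The residual is positive at \(h=2/3\) and negative on \([0.7,0.8]\). By \eqref{eq:tails}, it tends to \(1-c_S>0\) as \(h\uparrow\bar h\). Each of \((2/3,0.7)\) and \((0.8,\bar h)\) thus contains a root. Within each interval, all roots are simple and are crossed in the same direction, so there is only one. This gives two active roots and one inactive root.

\emph{Persistence.} By \eqref{eq:tails}, one compact interval \(K\) contains all root cutoffs \(x\) for all parameters near \eqref{eq:par}. At each of the three roots, \(W(nh,0)\ne c_L\) and \(\partial F/\partial x\ne0\). The implicit function theorem gives three disjoint open intervals, each containing exactly one root for all nearby parameters, with an unchanged defense regime. On the rest of \(K\), \(|F|\) is bounded away from zero at \eqref{eq:par}, and joint continuity excludes new roots there. Condition \eqref{eq:inc} also persists, so Lemma~\ref{lem:inc} completes the proof.
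\end{proof}

\section{Interpretation and scope}

The count rests on a convexity property of the defender's decision. The pairs consisting of a pivotal interval and a signal at which he defends form a convex set. This holds for all parameter values, and it is why the loss is log-concave. A lower bound on the level of the loss in one place then restricts its slope elsewhere, including near the activation boundary, where the band width has an unbounded derivative.

The numerical comparisons are specific to \eqref{eq:par}. As in the original theorem, the neighborhood is unquantified, and nothing is asserted about asymmetric or non-cutoff equilibria. \citet{LY2026} also report high-precision root locations and a separate existence result on a rectangle of costs. Those are not part of the theorem and are not rederived here.

\appendix
\section{Numerical ledger}

At \eqref{eq:par}, \(k\approx0.353553\), \(n\approx1.581178\), and \(\nu\approx1.870862\). Table~\ref{tab:ledger} lists the twelve values of \(W\) used in the proof. Its first four rows also give the bounds on \(r\) in Table~\ref{tab:curve}. Apart from the coarse bounds \(\Phi(1.15)<0.88\) and \(\Phi(-1.6)<0.06\), all other numbers require only arithmetic, square roots, and exponentials.

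\begin{table}[ht]
\centering
\caption{Values of \(W=\Phi(p)-\Phi(q)\); entries are rounded to five decimals}
\label{tab:ledger}
\small
\begin{tabular}{lrrcc}
\toprule
 & \(p\) & \(q\) & \(\Phi(p)\) & \(\Phi(q)\)\\
\midrule
\(W(2/3,0.974)\) & 1.64067 & 0.30733 & 0.94957 & 0.62071\\
\(W(2/3,0.976)\) & 1.64267 & 0.30933 & 0.94977 & 0.62147\\
\(W(0.8,1.48)\) & 2.28000 & 0.68000 & 0.98870 & 0.75175\\
\(W(0.8,1.49)\) & 2.29000 & 0.69000 & 0.98899 & 0.75490\\
\midrule
\(W(2n/3,0)\) & 1.05412 & \(-1.05412\) & 0.85409 & 0.14591\\
\(W(0.7n,0.30)\) & 1.40682 & \(-0.80682\) & 0.92026 & 0.20988\\
\(W(0.8n,0.62)\) & 1.88494 & \(-0.64494\) & 0.97028 & 0.25948\\
\midrule
\(W(0.30,0)\) & 0.30000 & \(-0.30000\) & 0.61791 & 0.38209\\
\(W(0.62,0)\) & 0.62000 & \(-0.62000\) & 0.73237 & 0.26763\\
\(W(0.7\nu,1.12/\nu)\) & 1.90826 & \(-0.71095\) & 0.97182 & 0.23856\\
\(W(0.8\nu,1.56/\nu)\) & 2.33053 & \(-0.66285\) & 0.99011 & 0.25371\\
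\(W(0.8\nu,1.50/\nu)\) & 2.29846 & \(-0.69492\) & 0.98923 & 0.24355\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
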